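\documentclass[a4paper,11pt]{article}
\usepackage{lmodern}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{fullpage}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Sets}{\mathcal{E}}
\newcommand{\Family}{\mathcal{F}}
\newcommand{\FPT}{\mathrm{FPT}}
\newcommand{\Wone}{\mathrm{W[1]}}
\newcommand{\Down}[1]{\lfloor #1\rfloor_Q}
\newcommand{\Up}[1]{\lceil #1\rceil_Q}
\newcommand{\EndClaim}{\nobreak\hfill\nobreak$\triangle$}

\begin{document}

\title{Complexity of solving a system of difference constraints\\ with few distinct values}
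\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cifuentes, Soulignac, and Terlisky showed that a system of $m$ difference constraints on $n$ unknowns can be solved in $O(n+km)$ time when the unknowns are restricted to a given set of $k$ numbers. In multi-domain clock skew scheduling only $k$ is given, and the set has to be chosen. We give a deterministic algorithm that, whenever the system can be satisfied with at most $k$ distinct values, satisfies it with at most $k^2$ distinct values in $k^{O(k)}(n+m)\log m$ time. We also prove that the exponent $2$ is optimal unless $\FPT=\Wone$: for every $\varepsilon>0$ and every computable $f$, no algorithm whose running time is $f(k)$ times a polynomial can guarantee $O(k^{2-\varepsilon})$ values.
\end{abstract}

\section{Introduction}

Let $X=\{x_1,\ldots,x_n\}$ be a set of unknowns, and let $S$ consist of $m$ inequalities $e_{ij}\colon x_i-x_j\le b_{ij}$, where $i\ne j$ and the \emph{bound} $b_{ij}$ is a real number. We call $(X,S)$ a \emph{system of difference constraints}. In the terminology of~\cite{CST}, any function $s\colon X\to\Real$ is a \emph{solution}, and $s$ is \emph{feasible} when it satisfies all of $S$. The \emph{values} of $s$ are the elements of its image, and $s$ is \emph{restricted} to $D\subseteq\Real$ when all its values lie in $D$. This article is about finding feasible solutions with few values.

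If a set $D$ of $k$ allowed values is prescribed, then an algorithm of Fishburn~\cite{Fishburn2002} finds a feasible solution restricted to $D$ or reports that there is none. Cifuentes, Soulignac, and Terlisky~\cite{CST} implemented it in $O(n+km)$ time. The problem comes from the optimization of clock skew~\cite{Fishburn1990}. There, $x_i$ is the delay with which the clock reaches register $i$. If signals travel from register $i$ to register $j$ in time between $t_{ij}$ and $t'_{ij}$, then a clock period $T$ requires
\begin{equation}\label{eq:clock}
 x_i-x_j\le T-t'_{ij}\qquad\text{and}\qquad x_j-x_i\le t_{ij}.
\end{equation}
The set $D$ is small because it is hard to implement many different delays reliably. What this limits, however, is the size of $D$, and the designer may choose its elements.

Ravindran, Kuehlmann, and Sentovich~\cite{RKS} studied the problem in which only the number $k$ of delays, or \emph{clock domains}, is given, under the name of \emph{multi-domain clock skew scheduling}. Li, Lu, and Zhou~\cite{LLZ} proved that it is NP-complete when $k$ is part of the input. They also gave an exact algorithm that searches through candidate sets $D$, whose number is bounded by a polynomial of degree growing with $k$. For $k=2$, Kohira and Takahashi~\cite{KT} obtained linear time. To our knowledge, it was not known whether the problem has a \emph{fixed-parameter} algorithm, that is, one whose running time is a computable function of $k$ times a polynomial in the size of the input. Nor do we know of an earlier fixed-parameter algorithm that approximates the number of domains within a factor depending on $k$ alone. Counting distinct values is also the subject of the \textsc{NValue} constraint of constraint programming, but there the difficulty is caused by holes in the ranges of the unknowns~\cite{GS}, whereas our feasible solutions form a convex set.

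We determine the best exponent that a fixed-parameter algorithm can achieve, assuming $\FPT\ne\Wone$. If $(X,S)$ has a feasible solution with at most $k$ values, then a feasible solution with at most $k^2$ values can be found in $k^{O(k)}(n+m)\log m$ time (Theorem~\ref{thm:upper}). This is nearly linear for every constant $k$. On the other hand, for every $\varepsilon>0$, a fixed-parameter algorithm that guarantees $O(k^{2-\varepsilon})$ values would imply $\FPT=\Wone$ (Theorem~\ref{thm:lower}). In particular, under this assumption there is neither an exact fixed-parameter algorithm nor one with a constant approximation factor. We do not know whether $k^{O(1)}$ values can be guaranteed in time polynomial in both $k$ and the size of the input.

Both results apply to the constraints~\eqref{eq:clock}. Let $T_k$ be the least integer period attainable with $k$ domains. Our algorithm succeeds for every $T\ge T_k$. Hence, a binary search over any integer range that contains $T_k$ ends with a schedule that has at most $k^2$ domains and period at most $T_k$. The lower bound is transferred to~\eqref{eq:clock} at the end of Section~\ref{sec:lower}.

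\section{An efficient approximation}\label{sec:upper}

We assume that $k\ge2$ and $m\ge2$, as the other cases are trivial, and we count arithmetic operations and comparisons at unit cost. Let $B$ be the set of bounds of $S$, let $b^*=\max(\{1\}\cup\{|b| : b\in B\})$, and let $M=kb^*$.

A \emph{grid} is a finite set $Q$ with $\{-M,M\}\subseteq Q\subseteq[-M,M]$. Its \emph{gaps} are the open intervals between consecutive elements. For $y\in[-M,M]$, let $\Down{y}$ be the greatest element of $Q$ that is at most $y$, let $\Up{y}$ be the least one that is at least $y$, and define
\[
 \rho_Q(y)=\min\{2y-\Down{y},\ \Up{y}\}.
\]
The function $\rho_Q$ is nondecreasing, fixes every point of $Q$, and satisfies $\rho_Q(y)\ge y$. We write $S_Q$ for the relaxation of $S$ in which each bound $b$ is replaced by $\rho_Q(b)$.

The algorithm looks for the average of two feasible solutions to $(X,S_Q)$ with at most $k$ values each. The relaxation is chosen so that this average can violate a constraint of $S$ only if both solutions have a difference of values in the same gap, or at its right end. At the same time, it is loose enough to leave few candidates for the values, as the next lemma shows. Its proof rounds the coefficients in Carath\'eodory's theorem.

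\begin{lemma}\label{lem:family}
 Given a grid $Q$, a set $\Family_Q\subseteq\Real^k$ with the following property can be listed in $(k|Q|)^{O(k)}$ time. For every $d\in[0,M]^k$ there is $z\in\Family_Q$ such that $z_\alpha-z_\beta\le\rho_Q(d_\alpha-d_\beta)$ for all $1\le\alpha,\beta\le k$.
\end{lemma}

\begin{proof}
 Only differences of coordinates matter, so we translate $d$ to have $d_1=0$. Then $d$ lies in the polytope
 \[
  C(d)=\{z\in\Real^k : z_1=0\text{ and }\Down{d_\alpha-d_\beta}\le z_\alpha-z_\beta\le\Up{d_\alpha-d_\beta}\text{ for all }\alpha\ne\beta\},
 \]
 which has dimension less than $k$ and is described by fewer than $2k^2$ inequalities. This description depends only on the face that contains $d$ in the arrangement of the hyperplanes $z_\alpha-z_\beta=q$, for $\alpha\ne\beta$ and $q\in Q$. The arrangement has $(k|Q|)^{O(k)}$ faces. They can be listed in $(k|Q|)^{O(k)}$ time by inserting one hyperplane at a time and discarding the empty faces, since each test for emptiness is a system of strict and non-strict difference constraints on $k$ unknowns. Thus, all the polytopes $C(d)$ can be listed within this time.

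 A \emph{chain} is a sequence of nonempty polytopes $C_0,\ldots,C_j$, each obtained from the previous one by turning one inequality into an equation. Let $v(C_i)$ be a point of $C_i$, computed from its description with the Bellman--Ford algorithm. For every chain with $j<k$ that starts at a listed polytope, we put in $\Family_Q$ all the points $\frac1k\sum_{i=0}^j\nu_i\,v(C_i)$, where $\nu_0,\ldots,\nu_j$ are nonnegative integers with sum $k$. Each polytope starts at most $(2k^2)^k$ such chains, and each chain yields at most $4^k$ points. This proves the time bound.

 Every point $y$ of $C_0$ is a convex combination of $v(C_0),\ldots,v(C_j)$ for some chain with $j\le\dim C_0$. This is clear if $y=v(C_0)$. Otherwise, let $y'$ be the last point of $C_0$ on the ray from $v(C_0)$ through $y$. Some inequality is tight at $y'$ and not at $v(C_0)$. Turning it into an equation gives a polytope $C_1$ of smaller dimension that contains $y'$, and induction applies.

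 Write, then, $d=\sum_{i=0}^j\mu_i\,v(C_i)$ as a convex combination with $C_0=C(d)$ and $j<k$. As $\sum_i\lfloor2k\mu_i\rfloor\ge2k-(j+1)\ge k$, there are integers $0\le\nu_i\le2k\mu_i$ with sum $k$. Let $z\in\Family_Q$ be the corresponding point. Both $z$ and $2d-z=\sum_i(2\mu_i-\nu_i/k)\,v(C_i)$ are convex combinations of points of $C(d)$, so both lie in $C(d)$. For $\alpha\ne\beta$, the former gives $z_\alpha-z_\beta\le\Up{d_\alpha-d_\beta}$ and the latter gives $z_\alpha-z_\beta\le2(d_\alpha-d_\beta)-\Down{d_\alpha-d_\beta}$. For $\alpha=\beta$ the required inequality is $0\le\rho_Q(0)$.
\end{proof}

Algorithm~\ref{alg:main} searches for a suitable grid by the reweighting method of Clarkson~\cite{Clarkson} and of Br\"onnimann and Goodrich~\cite{BG}. It keeps a weight $w(b)$ for each $b\in B$, and $w(I)$ denotes the total weight of the bounds in a set $I$. Steps~\ref{step:first} and~\ref{step:second} call the algorithm of~\cite{CST}.

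\begin{algorithm}[ht]
\caption{Finding a feasible solution with few values}\label{alg:main}
\begin{algorithmic}[1]
 \Require a system of difference constraints $(X,S)$ and an integer $k$
 \Ensure a feasible solution with at most $k^2$ values, or $\bot$ (only if $k$ values do not suffice)
 \State $w(b):=1$ for every $b\in B$
 \For{$\lceil6k^2\ln m\rceil$ rounds}
  \State \textbf{let} $Q$ be a grid with $|Q|\le2k^4+2$ whose gaps have weight at most $w(B)/(2k^4)$\label{step:grid}
  \State find $y\in\Family_Q$ and a feasible solution $s_1$ to $(X,S_Q)$ restricted to $\{y_1,\ldots,y_k\}$\label{step:first}
  \State \textbf{if} there is no such $y$ \textbf{then return} $\bot$\label{step:fail}
  \ForAll{$z\in\Family_Q$}
   \State $D:=\{(y_\alpha+z_\beta)/2 : 1\le\alpha,\beta\le k\}$
   \State \textbf{if} $(X,S)$ has a feasible solution $s$ restricted to $D$ \textbf{then return} $s$\label{step:second}
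  \EndFor
  \ForAll{gaps $(q,q')$ of $Q$ such that $q<y_\alpha-y_\beta\le q'$ for some $\alpha,\beta$}\label{step:select}
   \State double the weight of every bound in $(q,q')$\label{step:double}
  \EndFor
 \EndFor
 \State \Return $\bot$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
 On a system $(X,S)$ with $n$ unknowns and $m\ge2$ constraints, and an integer $k\ge2$, Algorithm~\ref{alg:main} behaves as follows.
 \begin{enumerate}[a), itemsep=.05\baselineskip, topsep=.3\baselineskip]
  \item It takes $k^{O(k)}(n+m)\log m$ time.
  \item Any output other than $\bot$ is a feasible solution with at most $k^2$ values.
  \item If some feasible solution has at most $k$ values, then the output is not $\bot$.
 \end{enumerate}
\end{theorem}

\begin{proof}
 We first establish three statements, the last two under the hypothesis of c).
 \begin{enumerate}[(i), itemsep=.05\baselineskip, topsep=.3\baselineskip]
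  \item Each round multiplies $w(B)$ by at most $1+1/(2k^2)$.
  \item Some feasible solution $s^*$ with at most $k$ values is restricted to $[0,M]$.
  \item Step~\ref{step:fail} never returns $\bot$. Moreover, there is a fixed set $B^*\subseteq B$ with $|B^*|\le k^2$ such that every completed round doubles the weight of an element of $B^*$.
 \end{enumerate}

 Statement (i) holds because Step~\ref{step:select} selects at most $k^2$ gaps.

 For (ii), take a feasible solution with at most $k$ values, and suppose that two consecutive values differ by more than $b^*$. They split the unknowns into low and high ones. No constraint $e_{ij}$ has $x_i$ high and $x_j$ low, as it would be violated. Move all the high unknowns down by the same amount until the two values differ by $b^*$. A constraint $e_{ij}$ with $x_i$ low and $x_j$ high still holds, because its left side is at most $-b^*$, and the other constraints are unaffected. Repeating this operation and then translating gives $s^*$.

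 For (iii), let the \emph{witness} of a constraint $e_{ij}$ be the least element of $B$ that is at least $s^*(x_i)-s^*(x_j)$. It exists and is at most $b_{ij}$. Let $B^*$ be the set of witnesses. Since the values of $s^*$ have at most $k^2$ differences, $|B^*|\le k^2$.

 Consider any round. Write $s^*(x_i)=d_{\sigma(i)}$ with $d\in[0,M]^k$, let $z\in\Family_Q$ be given by Lemma~\ref{lem:family}, and put $s_2(x_i)=z_{\sigma(i)}$. For every $e_{ij}\in S$,
 \begin{equation}\label{eq:shadow}
  s_2(x_i)-s_2(x_j)\le\rho_Q\bigl(s^*(x_i)-s^*(x_j)\bigr)\le\rho_Q(b_{ij}).
 \end{equation}
 Thus $s_2$ is feasible for $S_Q$, and Step~\ref{step:first} finds some $y$ and $s_1$. The solution $(s_1+s_2)/2$ is restricted to the set $D$ built from $y$ and $z$. If the round is completed, then this solution violates some $e_{ij}\in S$. Let $b=b_{ij}$, and let $\delta_1$, $\delta_2$, and $\delta^*$ be the values of $x_i-x_j$ under $s_1$, $s_2$, and $s^*$. Then
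 \[
  \delta_1+\delta_2>2b\qquad\text{and}\qquad\delta_1,\delta_2\le\rho_Q(b).
 \]
 Hence $\rho_Q(b)>b$, so $b$ lies in a gap $(q,q')$. Both $\delta_1$ and $\delta_2$ are at most $2b-q$, and therefore both are greater than $q$. As $q<\delta_1\le\rho_Q(b)\le q'$, Step~\ref{step:select} selects this gap. By~\eqref{eq:shadow}, $\rho_Q(q)=q<\delta_2\le\rho_Q(\delta^*)$, so $\delta^*>q$. The witness of $e_{ij}$ lies in $[\delta^*,b]\subseteq(q,q')$, and Step~\ref{step:double} doubles its weight.\EndClaim

 a) We sort $B$ once. For Step~\ref{step:grid}, scan $B$ in increasing order and put in $Q$, besides $\pm M$, each bound at which the accumulated weight reaches or passes a new positive multiple of $w(B)/(2k^4)$. By Lemma~\ref{lem:family}, $\Family_Q$ is listed in $k^{O(k)}$ time. A round therefore makes $k^{O(k)}$ calls to the algorithm of~\cite{CST}, each taking $O(n+k^2m)$ time, and this bound covers the rest of its work. There are $O(k^2\log m)$ rounds. The weights are $O(m^4)$ by (i), and all other numbers have polynomial length when the bounds are rational.

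 b) The set $D$ at Step~\ref{step:second} has at most $k^2$ elements.

 c) By (iii), an output $\bot$ means that all $r=\lceil6k^2\ln m\rceil$ rounds were completed, and that some element of $B^*$ had its weight doubled at least $r/k^2$ times. By (i),
 \[
  2^{r/k^2}\le w(B)\le m\left(1+\frac1{2k^2}\right)^{r}\le m\,e^{r/(2k^2)}.
 \]
 This gives $r\le k^2\ln m/(\ln2-1/2)<6k^2\ln m$, a contradiction.
\end{proof}

\section{A matching lower bound}\label{sec:lower}

Let $\Sets$ be a nonempty family of nonempty subsets of $\{1,\ldots,N\}$. A \emph{hitting set} of $\Sets$ is a set that meets all its members. We use the following result of Karthik~C.~S., Laekhanukit, and Manurangsi. They state it for dominating sets, which are the hitting sets of the closed neighborhoods of a graph.

\begin{theorem}[\cite{KLM}]\label{thm:klm}
 Let $F$ be any computable function. Unless $\FPT=\Wone$, no fixed-parameter algorithm with parameter $\kappa$ finds a hitting set of size at most $F(\kappa)$ for every family that has a hitting set of size at most $\kappa$.
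\end{theorem}

Fix an integer $p\ge2$, to be chosen much larger than $\kappa$. We build a system that needs only $O(\kappa p)$ values when $\Sets$ has a hitting set of size $\kappa$. Conversely, every feasible solution will either reveal a hitting set among the differences of its values, or have nearly $p^2$ values. Logarithms in this section are in base $2$.

For an integer $\lambda\ge N$, define $L=\lambda(p+1)^{2p}$, $M=p^2L$, and
\[
 A_1=\{iL+\lambda(p+1)^i : 0\le i<p\},\qquad A_2=\{jpL+\lambda(p+1)^{p+j} : 0\le j<p\}.
\]
Let $A=A_1\cup A_2$ and $U=\{a+c : a\in A_1,\ c\in A_2\}$. These sets have two properties.
\begin{enumerate}[label=(P\arabic*), leftmargin=3em, itemsep=.05\baselineskip, topsep=.3\baselineskip]
 \item For each integer $0\le r<p^2$, exactly one pair $(a,c)\in A_1\times A_2$ satisfies $rL<a+c<(r+1)L$. Distinct elements of $U$ differ by at least $N$.
 \item If $\sum_{a\in A}\gamma_aa=0$ for integers $\gamma_a$ with $|\gamma_a|\le p$, then every $\gamma_a$ is zero.
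\end{enumerate}
For (P1), write $r=i+jp$, and note that $\lambda(p+1)^i+\lambda(p+1)^{p+j}<L$ and that all the sums are multiples of $\lambda$. For (P2), the elements of $A$ are congruent modulo $L$ to the numbers $\lambda(p+1)^t$, $0\le t<2p$. If $t$ were the least exponent with a nonzero coefficient, then reduction modulo $\lambda(p+1)^{t+1}$ would show that $p+1$ divides this coefficient.

The next lemma is what forces many values. Its last step adapts the standard proof that a subgraph of a hypercube with minimum degree $\delta$ has at least $2^\delta$ vertices (see~\cite{CFGS} for bounds of this kind).

\begin{lemma}\label{lem:graph}
 Let $U'\subseteq U$ and $\varphi\colon U'\to\Real$ be such that both $\varphi$ and $\psi(u)=u-\varphi(u)$ are injective. Let $V\subseteq\Real$ be finite, with $|V|\ge2$. If $V$ contains $\varphi(u)-a$ and $\varphi(u)-c$ for every $u=a+c\in U'$, where $a\in A_1$ and $c\in A_2$, then $|U'|\le3|V|\log|V|$.
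\end{lemma}

\begin{proof}
 We may assume that $U'\ne\emptyset$. Form a multigraph on $V$ that has, for each $u=a+c\in U'$, an edge joining $\varphi(u)-a$ and $\varphi(u)-c$. Traversing this edge in this direction adds $a-c$ to the current vertex. We label the traversal with the vector $\mathbf1_a-\mathbf1_c\in\mathbb Z^A$, and the opposite traversal with the opposite vector. The labels along a cycle add up to a vector $\gamma$ with $\sum_{a\in A}\gamma_aa=0$. Each element of $A$ occurs in at most $p$ edges, so $\gamma=0$ by (P2). Hence there is a map $\pi\colon V\to\mathbb Z^A$ such that every traversal changes $\pi$ by its label.

 Let $v\in V$ and $\alpha\in A$. If leaving $v$ along the edge of $u$ increases coordinate $\alpha$, then $v=\varphi(u)-\alpha$. If it decreases coordinate $\alpha$, then $v=\varphi(u)-(u-\alpha)=\alpha-\psi(u)$. By injectivity, at most one edge at $v$ increases a given coordinate, and at most one decreases it.

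 Repeatedly deleting vertices of degree less than $|U'|/|V|$ cannot delete all the edges. So there is a connected subgraph whose minimum degree $\delta$ is at least $|U'|/|V|$. Fix one of its vertices $v_0$, and let $V_i$ be the set of its vertices $v$ with $\|\pi(v)-\pi(v_0)\|_1=2i$. An edge at $v\in V_i$ leads to $V_{i+1}$ unless it moves a nonzero coordinate of $\pi(v)-\pi(v_0)$ toward zero. There are at most $2i$ nonzero coordinates, and so at most $2i$ exceptional edges. Counting the edges between $V_i$ and $V_{i+1}$ from both sides,
 \[
  (\delta-2i)\,|V_i|\le2(i+1)\,|V_{i+1}|.
 \]
 For $r=\lfloor\delta/2\rfloor$, induction gives $|V_i|\ge\binom ri$ for $0\le i\le r$, so $|V|\ge2^r$. Therefore $|U'|/|V|\le\delta\le2\log|V|+1\le3\log|V|$.
\end{proof}

We now define a system $G_\lambda$. As in the long code~\cite{BGS}, its unknowns are functions on a set $E$, and the intended solution evaluates them all at one point of $E$. For $E\in\Sets$, $h\in E$, and $u\in U\cup\{0,M\}$, let $\iota$ be the identity function on $E$, and let $f_{h,u}\colon E\to\mathbb Z$ be given by
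\[
 f_{h,u}(g)=\begin{cases}0&\text{if }g<h,\\ u&\text{if }g=h,\\ M&\text{if }g>h.\end{cases}
\]
For every $E\in\Sets$ and $h\in E$, the following functions on $E$ are unknowns of $G_\lambda$:
\begin{itemize}[itemsep=.05\baselineskip, topsep=.3\baselineskip]
 \item $f_{h,0}$ and $f_{h,M}$, which we call \emph{switches}, and
 \item $f_{h,a+c}-a$, \ $f_{h,a+c}-c$, \ and $f_{h,a+c}-a+\iota$, for all $a\in A_1$ and $c\in A_2$.
\end{itemize}
Equal functions on the same set $E$ are the same unknown. The switch $f_{\max E,0}$ is the zero function on $E$, and we merge the zero functions of all the sets into one unknown, the \emph{root}. For every $E\in\Sets$ and every ordered pair of distinct unknowns $f,f'$ on $E$, there is a constraint requiring of a solution $s$ that
\begin{equation}\label{eq:gadget}
 s(f)-s(f')\le\max_{g\in E}\bigl(f(g)-f'(g)\bigr).
\end{equation}
In particular, every unknown is within $M+N$ of the root in a feasible solution.

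Finally, we nest these systems. Let $\Sigma_0$ have a single unknown, its root, and let $R_0=0$. For $\ell\ge1$, take $G_\lambda$ with $\lambda=N+2R_{\ell-1}$. For each of its switches, add a new copy of $\Sigma_{\ell-1}$ whose root is identified with that switch. The result is $\Sigma_\ell$, and its root is the root of $G_\lambda$. Put $R_\ell=R_{\ell-1}+M+N$, with $M$ defined from this $\lambda$. By induction, every unknown of $\Sigma_\ell$ is within $R_\ell$ of the root in a feasible solution.

\begin{theorem}\label{thm:construction}
 Let $\tau=p^2/(25\log p)$. For every $\ell\ge0$, the system $\Sigma_\ell$ has the following properties.
 \begin{enumerate}[a), itemsep=.05\baselineskip, topsep=.3\baselineskip]
  \item It can be built in $(pN|\Sets|)^{O(\ell+1)}$ time, and its bounds are integers of absolute value at most $Np^{O(p\ell)}$.
  \item If $\Sets$ has a hitting set of size at most $\kappa$, then $\Sigma_\ell$ has a feasible solution with at most $13\cdot2^\ell\kappa p$ values.
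  \item If $V$ is the set of values of a feasible solution and $V-V=\{v-v' : v,v'\in V\}$ is not a hitting set of $\Sets$, then $|V|\ge\tau^{1-2^{-\ell}}$.
 \end{enumerate}
\end{theorem}

\begin{proof}
 a) The system $G_\lambda$ has at most $(3p^2+2)N|\Sets|$ unknowns, so each level multiplies the number of unknowns by at most this amount. Each level multiplies $N+R_\ell$ by at most $p^{O(p)}$, and the bounds of $\Sigma_\ell$ are at most $2R_\ell$ in absolute value.

 b) Let $H$ be the hitting set, and choose $h_E\in H\cap E$ for every $E\in\Sets$. Assigning $f(h_E)$ to each unknown $f$ on $E$ satisfies~\eqref{eq:gadget} and gives the root the value $0$. Every switch gets $0$ or $M$. Every other unknown of $G_\lambda$ gets a value in $P\cup(P+H)$, where $P=A\cup(-A)\cup(M-A)$ has at most $6p$ elements. Suppose that $\Sigma_{\ell-1}$ has a feasible solution with $k_{\ell-1}$ values that is $0$ at the root. Use it in all the copies, translated by $0$ or by $M$ according to the value of the switch. The resulting solution of $\Sigma_\ell$ is feasible and has $k_\ell\le2k_{\ell-1}+6p(\kappa+1)$ values. Since $k_0=1$, we get $k_\ell\le2^\ell(1+6p(\kappa+1))\le13\cdot2^\ell\kappa p$.

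 c) We use induction on $\ell$, the case $\ell=0$ being trivial. Let $\ell\ge1$, let $s$ be the feasible solution, translated to be $0$ at the root, and fix $E\in\Sets$ disjoint from $V-V$. We may assume that $|V|<p^2$, as otherwise we are done. All the functions below are functions on $E$ in the outermost system $G_\lambda$.

 For $h\in E$, define $\varphi_h(0)=s(f_{h,0})$, $\varphi_h(M)=s(f_{h,M})$, and, for $u=a+c\in U$,
 \begin{equation}\label{eq:phi}
  \varphi_h(u)=s(f_{h,u}-a)+a=s(f_{h,u}-c)+c.
 \end{equation}
 The two expressions agree by~\eqref{eq:gadget}, applied in both directions to two functions that differ by a constant. Let $\psi_h(u)=u-\varphi_h(u)$, and let $J$ be the maximum of $\varphi_h(M)-\varphi_h(0)$ over $h\in E$. An element attaining $J$ plays the part of the pivotal voter in proofs of Arrow's theorem~\cite{Geanakoplos}. We prove four statements.
 \begin{enumerate}[(i), itemsep=.05\baselineskip, topsep=.3\baselineskip]
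  \item $0\le\varphi_h(u')-\varphi_h(u)\le u'-u$ for all $h\in E$ and all $u<u'$ in $U\cup\{0,M\}$.
  \item For each $h\in E$, the function $\psi_h$ takes no value three times on $U$.
  \item $J/L\le24|V|\log p$.
  \item There are at least $p^2/(1+J/L)$ switches whose values are pairwise at least $L$ apart.
 \end{enumerate}

 Statement (i) follows from~\eqref{eq:gadget}, because $0\le f_{h,u'}-f_{h,u}\le u'-u$ at every point of $E$. The constants in~\eqref{eq:phi} appear on both sides of~\eqref{eq:gadget} and cancel.

 For (ii), suppose that $\psi_h$ is constant on elements $u_1<u_2<u_3$ of $U$. Write $u_2=a+c$, and let $\xi=s(f_{h,u_2}-a+\iota)-s(f_{h,u_2}-a)\in V-V$. By~\eqref{eq:gadget},
 \begin{align*}
  \varphi_h(u_2)+\xi-\varphi_h(u_1)&\le\max\,(f_{h,u_2}+\iota-f_{h,u_1})=u_2-u_1+h,\\
  \varphi_h(u_3)-\varphi_h(u_2)-\xi&\le\max\,(f_{h,u_3}-f_{h,u_2}-\iota)=u_3-u_2-h.
 \end{align*}
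 Both maxima are attained at $h$, since $u_2-u_1$ and $u_3-u_2$ are at least $N$ by (P1). As $\varphi_h(u_2)-\varphi_h(u_1)=u_2-u_1$, the first line gives $\xi\le h$. Likewise, the second gives $\xi\ge h$. Thus $h\in V-V$, contrary to the choice of $E$.

 For (iii), let $h$ attain $J$. By (P1), consecutive elements of $U$ are less than $2L$ apart, $\min U<L$, and $\max U>M-L$. By (i), $\varphi_h$ rises by at least $J-2L$ across $U$, in steps of at most $2L$. So it takes at least $J/(2L)$ values on $U$. Keep one element of $U$ for each of these values, and then keep one of the chosen elements for each value of $\psi_h$ among them. By (ii), this leaves a set $U'$ with $|U'|\ge J/(4L)$ on which $\varphi_h$ and $\psi_h$ are injective. By~\eqref{eq:phi}, Lemma~\ref{lem:graph} applies and gives $J/(4L)\le3|V|\log|V|\le6|V|\log p$.

 For (iv), let $E=\{h_1<\cdots<h_r\}$. Then $f_{h_r,0}$ is the root and $f_{h_{i+1},M}=f_{h_i,0}$ for $i<r$. Also, $f_{h_1,M}$ is the constant function $M$, so its value is $M$ by~\eqref{eq:gadget}. By (i), the values of the switches on $E$ therefore form a nondecreasing sequence from $0$ to $M$ with steps of at most $J$. Pick its first term, and then repeatedly pick the first term that exceeds the previous pick by at least $L$. Consecutive picks are less than $L+J$ apart, and the last one is greater than $M-L$. Hence there are at least $M/(L+J)=p^2/(1+J/L)$ picks.\EndClaim

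 By (iii), the number of switches in (iv) is at least $p^2/(25|V|\log p)=\tau/|V|$. Since $L>2R_{\ell-1}$, the copies of $\Sigma_{\ell-1}$ rooted at them have pairwise disjoint sets of values. Each of these sets is contained in $V$, so its differences miss $E$, and the induction hypothesis applies to it. Consequently,
 \[
  |V|\ge\frac{\tau}{|V|}\cdot\tau^{1-2^{-(\ell-1)}},
 \]
 which is equivalent to $|V|\ge\tau^{1-2^{-\ell}}$.
\end{proof}

\begin{theorem}\label{thm:lower}
 Let $\varepsilon>0$. Unless $\FPT=\Wone$, no fixed-parameter algorithm with parameter $k$ finds a feasible solution with $O(k^{2-\varepsilon})$ values for every system of difference constraints that has a feasible solution with at most $k$ values. This holds even if the bounds are integers written in unary.
\end{theorem}

\begin{proof}
 We may assume that $\varepsilon<1$. Suppose that such an algorithm guarantees at most $Ck^{2-\varepsilon}$ values, where we may take $C$ and $\varepsilon$ to be rational. Fix $\ell$ with $2^{1-\ell}\le\varepsilon/2$, so that $\tau^{1-2^{-\ell}}\ge p^{2-\varepsilon/2}/(25\log p)$. Given $\Sets$ and $\kappa$, choose $p$, as a computable function of $\kappa$, large enough that
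 \[
  Ck^{2-\varepsilon}<\frac{p^{2-\varepsilon/2}}{25\log p}\qquad\text{for}\quad k=13\cdot2^\ell\kappa p.
 \]
 Run the algorithm on $\Sigma_\ell$ and $k$. Since $\ell$ is a constant, Theorem~\ref{thm:construction}\,a) shows that the total time is a computable function of $\kappa$ times a polynomial in $N|\Sets|$, even with unary bounds.

 If $\Sets$ has a hitting set of size at most $\kappa$, then, by Theorem~\ref{thm:construction}\,b), the algorithm returns a feasible solution whose set of values $V$ satisfies $|V|\le Ck^{2-\varepsilon}<\tau^{1-2^{-\ell}}$. By Theorem~\ref{thm:construction}\,c), $(V-V)\cap\{1,\ldots,N\}$ is a hitting set. Its size is at most $|V|^2\le p^4$, which is a computable function of $\kappa$. By Theorem~\ref{thm:klm}, $\FPT=\Wone$.
\end{proof}

Theorem~\ref{thm:lower} also holds for systems of the form~\eqref{eq:clock}. Given any system $(X,S)$, let $b^*$ be as in Section~\ref{sec:upper} and let $T=(n+1)b^*$. For each $e_{ij}\in S$, connect register $i$ to register $j$ with $t_{ij}=t'_{ij}=T-b_{ij}\ge nb^*$. The first inequalities in~\eqref{eq:clock} are then exactly those of $S$. The second ones hold for every solution restricted to $[0,nb^*]$. As in statement (ii) of the proof of Theorem~\ref{thm:upper}, any feasible solution to $(X,S)$ can be brought into this interval without increasing its number of values.

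\end{document}
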